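\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{Alg}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Short proofs of well-posedness and numerical convergence for an elapsed time model under a one-sided coupling condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The elapsed time equation models a neural population whose firing coefficient $p$ depends on the time since the last spike and on the flux $N$ of spiking neurons. Sep\'ulveda, Torres and Villada proved global well-posedness when $p$ is nonnegative, bounded and Lipschitz and the nonnegative initial density satisfies $\|n^0\|_1\sup\partial_Np<1$. We give a short, self-contained proof of this theorem. After a constant damping is added to both sides of the equation, the Duhamel map preserves positivity and mass, and one contraction gives the solution for all times. Under the same hypotheses and the CFL condition, we prove convergence of their upwind scheme without discrete BV-estimates or compactness. The initial density only needs to be integrable, and the error is $O(\sqrt{\Delta s})$ if it has bounded variation. The same arguments give well-posedness for a distributed delay with a nonnegative integrable kernel, and convergence of the scheme with trapezoidal quadrature if the kernel is also continuous.
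\end{abstract}

\section{Introduction}

A large network of spiking neurons can be described by the distribution of a single variable among its cells. In the elapsed time model this variable is the age of a neuron, that is, the time since it last fired. The analysis of the model goes back to Pakdaman, Perthame and Salort \cite{PPS1,PPS2}, and a derivation from interacting point processes is given in \cite{Chevallier}. Relaxation to equilibrium was studied by spectral methods in \cite{MQW}, by Doeblin's theorem in \cite{CY}, and by a non-expansion property of inhibitory networks in \cite{PRS}. Strong excitation can produce multiple solutions and jumps of the activity \cite{TCPS}.

In the terminology of \cite{STV}, the \textit{Instantaneous Transmission Model} is
\begin{equation}\label{ITM}\tag{ITM}
\begin{cases}
\partial_tn+\partial_sn+p(s,N(t))n=0,& t>0,\ s>0,\\
n(t,0)=N(t)=\int_0^\infty p(s,N(t))n(t,s)\,\dd s,& t>0,\\
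n(0,s)=n^0(s),& s\ge0.
\end{cases}
\end{equation}
Here $n(t,\cdot)$ is the density of ages, $N(t)$ is the discharging flux and $p$ is the firing coefficient. In the \textit{Distributed Delay Model}, neurons respond instead to an average of the past flux with a kernel $\alpha\ge0$:
\begin{equation}\label{DDM}\tag{DDM}
\begin{cases}
\partial_tn+\partial_sn+p(s,X(t))n=0,& t>0,\ s>0,\\
n(t,0)=N(t)=\int_0^\infty p(s,X(t))n(t,s)\,\dd s,& t>0,\\
X(t)=\int_0^t\alpha(t-\tau)N(\tau)\,\dd\tau,& t>0,\\
n(0,s)=n^0(s),& s\ge0.
\end{cases}
\end{equation}
Throughout, $\R^+=[0,\infty)$, the functions $p\in W^{1,\infty}(\R^+\times\R^+)$ and $n^0\in L^1(\R^+)$ are nonnegative, and
\[
K\coloneqq\|p\|_\infty,\qquad M\coloneqq\|n^0\|_1,\qquad \gamma\coloneqq\operatorname*{ess\,sup}\partial_Np,\qquad
\cP\coloneqq\{f\in L^1(\R^+)\colon f\ge0,\ \|f\|_1=M\}.
\]

The difficulty in \eqref{ITM} is that the flux is defined implicitly. Ca\~nizo and Yolda\c{s} \cite[Theorem 3.6]{CY} treat measure solutions under the two-sided condition $M\|\partial_Np\|_\infty\le1/4$. They write the boundary term as a source $N\delta_0$ and iterate Duhamel's formula for free transport on short time intervals. Sep\'ulveda, Torres and Villada \cite[Theorem 2.1]{STV} require only the one-sided condition $\gamma M<1$, which allows arbitrarily strong inhibition. They quote the theory of the linear renewal equation, apply the implicit function theorem in $L^1$ to the flux, compare the exponentials given by the characteristics, and continue a short-time solution. Well-posedness properties are also recalled in an appendix of \cite{PRS}; our comparison is with the two proofs just described.

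The purpose of this article is to prove the theorem of \cite{STV} with none of those four steps. The one-sided condition determines the flux of a density in $\cP$, but it says nothing about a function that changes sign. This is the obstacle to the iteration of \cite{CY}, in which the loss term has a minus sign. We remove it by writing \eqref{ITM} as
\begin{equation}\label{idea}
\partial_tn+\partial_sn+Kn=\big(K-p(s,N)\big)n+N\delta_0 .
\end{equation}
For $n\in\cP$ the right-hand side is nonnegative and has mass $KM$, which is exactly what the damping removes. Hence the Picard iterates stay in $\cP$ for all times, and the proof comes down to the two inequalities of Lemma \ref{lem:Q}.

The device \eqref{idea} is classical in other settings. It is the uniformization of Markov jump processes \cite{Jensen}, the analytic form of the thinning construction used in \cite{Chevallier}, and the resulting iteration is analogous to Wild's for the Boltzmann equation \cite{Wild}. We take the source $N\delta_0$ and the comparison of two fluxes by subtraction from \cite{CY}, and the exponentially weighted distance from \cite{Bielecki}. The sign argument in Lemma \ref{lem:Q} is a static, one-sided version of the one behind the non-expansion property \cite[Proposition 2.1]{PRS}.

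The upwind scheme for \eqref{ITM} is shown to converge in \cite[Theorem 2.2]{STV} for compactly supported BV data, by means of discrete $L^\infty$ and BV bounds, compactness and a passage to the weak limit. We replace these by one consistency estimate for a time average of the exact solution, which serves for both models. Balancing a regularization against the mesh size in this way goes back to Kuznetsov \cite{Kuznetsov}; see \cite{MV} for the order $1/2$ in linear advection.

Section \ref{sec:ITM} contains the proof of the main theorem, followed by the convergence of the scheme. Section \ref{sec:DDM} carries both arguments over to the distributed delay.

\section{Instantaneous Transmission Model (ITM)}\label{sec:ITM}

\subsection{Well-posedness of ITM}

A weak solution of the transport problem
\begin{equation}\label{linear}
\partial_tw+\partial_sw+cw=g,\qquad w(t,0)=b(t),\qquad w(0,s)=f(s)
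\end{equation}
is a function $w\in\cC(\R^+,L^1(\R^+))$ such that, for all $\phi\in\cC^1_c(\R^+\times\R^+)$,
\begin{equation}\label{weak}
\iint w\,(c\phi-\partial_t\phi-\partial_s\phi)\,\dd s\,\dd t=\int f(s)\phi(0,s)\,\dd s+\int b(t)\phi(t,0)\,\dd t+\iint g\phi\,\dd s\,\dd t .
\end{equation}
A solution of \eqref{ITM} is a pair $(n,N)$, with $N\colon\R^+\to\R^+$ continuous, such that $N(t)=\int p(\cdot,N(t))n(t)$ and $n$ is a weak solution of \eqref{linear} with $c=0$, $g=-p(\cdot,N)n$, $b=N$ and $f=n^0$. Equivalently, one may take $c=K$ and $g=(K-p(\cdot,N))n$. Nothing is assumed about the sign or the mass of $n$.

\begin{theorem}\label{thm:main}
Let $p\in W^{1,\infty}(\R^+\times\R^+)$ and $n^0\in L^1(\R^+)$ be nonnegative, with $\gamma\|n^0\|_1<1$. Then \eqref{ITM} has exactly one solution $n\in\cC([0,\infty),L^1(\R^+))$, $N\in\cC[0,\infty)$. The density $n(t)$ is nonnegative and has mass $\|n^0\|_1$ for all $t\ge0$.
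\end{theorem}

We use two lemmas. The first is the usual formula for transport with prescribed sources. We collect the sources in the measure $q=g+b\delta_0$ and write $\int q=\int g+b$ and $\|q\|_1=\|g\|_1+|b|$. The right shift is denoted by $S_tf(s)=f(s-t)\chi_{\{s\ge t\}}$.

\begin{lemma}\label{lem:linear}
For $c\ge0$, $f\in L^1(\R^+)$, $g\in\cC(\R^+,L^1(\R^+))$ and $b\in\cC(\R^+)$, the unique weak solution of \eqref{linear} is
\begin{equation}\label{duhamel}
w(t)=e^{-ct}S_tf+e^{-cs}b(t-s)\chi_{\{s<t\}}+\int_0^te^{-c(t-\tau)}S_{t-\tau}g(\tau)\,\dd\tau .
\end{equation}
It is linear in $(f,q)$, it is nonnegative if $f$ and $q$ are, and
\begin{align}
\int w(t)&=e^{-ct}\int f+\int_0^te^{-c(t-\tau)}\Big(\int q(\tau)\Big)\dd\tau,\label{mass}\\
\|w(t)\|_1&\le e^{-ct}\|f\|_1+\int_0^te^{-c(t-\tau)}\|q(\tau)\|_1\,\dd\tau.\label{norm}
\end{align}
\end{lemma}

\begin{proof}
The function \eqref{duhamel} is continuous in time because translations are continuous in $L^1$, and the listed properties are read off the formula. Given a test function $\phi$, put $\zeta=c\phi-\partial_t\phi-\partial_s\phi$, so that $\phi(t,s)=\int_0^\infty e^{-cr}\zeta(t+r,s+r)\,\dd r$. By Fubini's theorem, the right-hand side of \eqref{weak} equals $\iint w\zeta$ with $w$ given by \eqref{duhamel}. So $w$ is a weak solution. It is the only one, since every $\zeta\in\cC^1_c(\R^+\times\R^+)$ comes from a test function through the same integral.
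\end{proof}

The second lemma deals with the nonlinearity. Set $\gamma_+=\max(\gamma,0)$, $\theta=\gamma_+M<1$ and $L=K/(1-\theta)$, and note that
\begin{equation}\label{onesided}
p(s,N)-p(s,\tilde N)\le\gamma_+(N-\tilde N)\qquad\text{for }s\ge0,\ N\ge\tilde N\ge0 .
\end{equation}

\begin{lemma}\label{lem:Q}
Assume $\gamma M<1$. For each $f\in\cP$, the equation $N=\int p(\cdot,N)f$ has exactly one root $N=\psi(f)\ge0$. The measure
\[
Q(f)\coloneqq\big(K-p(\cdot,\psi(f))\big)f+\psi(f)\delta_0
\]
is nonnegative with mass $KM$, and for $f,\tilde f\in\cP$ we have
\[
|\psi(f)-\psi(\tilde f)|\le\tfrac L2\|f-\tilde f\|_1,\qquad \|Q(f)-Q(\tilde f)\|_1\le L\|f-\tilde f\|_1 .
\]
\end{lemma}

\begin{proof}
A root exists because $N\mapsto\int p(\cdot,N)f$ is continuous with values in $[0,KM]$. Let $N,\tilde N$ be any roots for $f,\tilde f$, labelled so that $N\ge\tilde N$, and write $P=p(\cdot,N)$ and $\tilde P=p(\cdot,\tilde N)$. Recall that the norm of a measure with zero integral is twice the mass of its positive part. By \eqref{onesided},
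\[
N-\tilde N=\int(P-\tilde P)f+\int\tilde P(f-\tilde f)\le\theta(N-\tilde N)+\tfrac K2\|f-\tilde f\|_1 .
\]
This gives the first estimate and, for $f=\tilde f$, the uniqueness of the root. The sign and the mass of $Q(f)$ follow from its definition. Finally,
\[
Q(\tilde f)-Q(f)=(K-\tilde P)(\tilde f-f)+(P-\tilde P)f-(N-\tilde N)\delta_0\le K(\tilde f-f)_++\gamma_+(N-\tilde N)f .
\]
The left-hand side has zero integral, so its norm is at most
\[
K\|f-\tilde f\|_1+2\theta(N-\tilde N)\le(K+\theta L)\|f-\tilde f\|_1=L\|f-\tilde f\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: there is exactly one solution with values in $\cP$.} Fix $\mu>L$. Since $\cP$ is closed and bounded, the space $E=\cC(\R^+,\cP)$ is complete for the distance
\[
d(n,\tilde n)=\sup_{t\ge0}e^{-\mu t}\|n(t)-\tilde n(t)\|_1 .
\]
For $n\in E$, let $\Phi(n)$ be the function \eqref{duhamel} with $c=K$, $f=n^0$ and $q(t)=Q(n(t))$. It is nonnegative, and by \eqref{mass} its mass at time $t$ is
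\[
e^{-Kt}M+\int_0^te^{-K(t-\tau)}KM\,\dd\tau=M .
\]
Thus $\Phi$ maps $E$ into itself. By \eqref{norm} and Lemma \ref{lem:Q},
\[
\|\Phi(n)(t)-\Phi(\tilde n)(t)\|_1\le L\int_0^t\|n(\tau)-\tilde n(\tau)\|_1\,\dd\tau\le\frac L\mu\,e^{\mu t}\,d(n,\tilde n),
\]
so $\Phi$ is a contraction. By the two lemmas, its fixed points are exactly the solutions of \eqref{ITM} with values in $\cP$, the flux being the continuous function $N(t)=\psi(n(t))$.

\emph{Step 2: every solution has values in $\cP$.} With $c=0$, the source $-pn+N\delta_0$ has zero integral, so $\int n(t)=M$ by \eqref{mass}. With $c=K$, the source $(K-p)n+(\int pn)\delta_0$ has a negative part of mass at most $\int(K-p)n_-+\int pn_-=K\|n_-\|_1$. Since $n^0\ge0$, formula \eqref{duhamel} gives $\|n_-(t)\|_1\le K\int_0^t\|n_-(\tau)\|_1\,\dd\tau$, and Gronwall's lemma yields $n_-=0$.
\end{proof}

\begin{remark}
Let $n,\tilde n$ be the solutions with data $n^0,\tilde n^0\in\cP$. By \eqref{norm} and Lemma \ref{lem:Q}, the function $y(t)=e^{Kt}\|n(t)-\tilde n(t)\|_1$ satisfies $y(t)\le y(0)+L\int_0^ty$. Hence
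\begin{equation}\label{stability}
\|n(t)-\tilde n(t)\|_1\le e^{\theta Lt}\|n^0-\tilde n^0\|_1 .
\end{equation}
For inhibitory networks $\theta=0$, and we recover the non-expansion property of \cite{PRS}.
\end{remark}

\begin{remark}\label{rem:rough}
The proofs above use only three properties of the measurable function $p$: the bounds $0\le p\le K$, inequality \eqref{onesided} with $\gamma_+M<1$, and the continuity of $N\mapsto p(\cdot,N)f$ in $L^1$ for each $f\in L^1$. They therefore apply to $p(s,N)=\varphi(N)\chi_{\{s>\sigma(N)\}}$ when $\varphi\ge0$ is bounded and Lipschitz with $M\sup\varphi'<1$, and $\sigma$ is continuous and nondecreasing.
\end{remark}

\subsection{Numerical scheme for ITM}

Fix $T>0$. Let $h=\Delta s\le1$ and $k=\Delta t$ be the mesh sizes, with $T/k$ an integer, and assume the CFL condition
\begin{equation}\label{CFL}
k\,(1/h+K)\le1 .
\end{equation}
In particular $k\le h$. Put $t^m=mk$, and for $j\ge1$ let $s_j$ be the midpoint of $I_j=[(j-1)h,jh)$. The scheme of \cite{STV} is the following.

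\begin{Alg}\label{alg:ITM}
Let $u^0_j$ be the mean of $n^0$ over $I_j$. For $m=0,1,\dots$, solve
\[
N^m=h\sum_{j\ge1}p(s_j,N^m)u^m_j,
\]
set $u^m_0=N^m$, and compute
\[
u^{m+1}_j=u^m_j-\frac kh(u^m_j-u^m_{j-1})-k\,p(s_j,N^m)u^m_j,\qquad j\ge1 .
\]
\end{Alg}

We identify $(u^m_j)_{j\ge1}$ with a step function $u^m$ and put $p_h(s,Y)=p(s_j,Y)$ for $s\in I_j$. The update then reads $u^{m+1}=H_{N^m}u^m$, where
\[
H_Yf\coloneqq\Big(1-\frac kh-k\,p_h(\cdot,Y)\Big)f+\frac khS_hf+\frac kh\chi_{\{s<h\}}\int p_h(\cdot,Y)f .
\]
For each $Y\ge0$, the linear operator $H_Y$ preserves the integral and, by \eqref{CFL}, positivity. Therefore
\begin{equation}\label{markov}
H_Y\cP\subset\cP,\qquad\|H_Yf\|_1\le\|f\|_1\quad\text{for all }f\in L^1(\R^+).
\end{equation}

From now on, $C$ denotes constants that depend only on the data of the problem and on $T$. If $\gamma M<1$, Lemma \ref{lem:Q} applies to $p_h$ by Remark \ref{rem:rough}, so the algorithm is well defined and $u^m\in\cP$. Moreover
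\begin{equation}\label{fluxerror}
|N^m-\psi(u^m)|\le Ch .
\end{equation}
Indeed, the function $N\mapsto N-\int p(\cdot,N)u^m$ has difference quotients at least $1-\theta$, vanishes at $\psi(u^m)$, and has modulus at most $M\|p_h-p\|_\infty\le Ch$ at $N^m$.

The next lemma bounds the error in the density by the error in the activity, however the latter is computed. It needs no condition on $\gamma$.

\begin{lemma}\label{lem:error}
Let $X\colon\R^+\to\R^+$ be continuous, and let $n\in\cC(\R^+,\cP)$ be a weak solution of
\[
\partial_tn+\partial_sn+p(s,X(t))n=0,\qquad n(t,0)=N(t)\coloneqq\int p(\cdot,X(t))n(t),\qquad n(0)=n^0 .
\]
Define the modulus of continuity
\[
\omega(\delta)\coloneqq\delta+\sup\big\{\|n(t)-n(t')\|_1+|X(t)-X(t')|\colon t,t'\in[0,T+2],\ |t-t'|\le\delta\big\}.
\]
Assume \eqref{CFL}, let $u^0$ be as above, and let $u^{m+1}=H_{X^m}u^m$ for arbitrary numbers $X^m\ge0$. Then, for $h\le\varepsilon\le1$ and $t^m\le T$,
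\[
\|u^m-n(t^m)\|_1\le C\rho+Ck\sum_{l<m}|X^l-X(t^l)|,\qquad\text{where }\rho\coloneqq\omega(\varepsilon)+\frac{\omega(h)}\varepsilon .
\]
\end{lemma}

\begin{proof}
Put $F(t)=p(\cdot,X(t))n(t)$, so that $\|F(t)\|_1=N(t)\le KM$. Formula \eqref{duhamel} with $c=0$, taken at the times $\tau$ and $\tau+r$, gives
\begin{equation}\label{restart}
n(\tau+r)-S_rn(\tau)=N(\tau+r-s)\chi_{\{s<r\}}-\int_0^rS_{r-\xi}F(\tau+\xi)\,\dd\xi ,
\end{equation}
and in particular
\begin{equation}\label{shift}
\|n(\tau+r)-S_rn(\tau)\|_1\le2KMr .
\end{equation}
Taking $\tau=0$, we bound the initial error:
\[
\|u^0-n^0\|_1\le\frac1h\sum_{j\ge1}\iint_{I_j\times I_j}|n^0(s)-n^0(s')|\,\dd s\,\dd s'\le\frac2h\int_0^h\|S_rn^0-n^0\|_1\,\dd r\le C\omega(h).
\]

We compare the scheme with the time average $v(t)=\frac1\varepsilon\int_t^{t+\varepsilon}n(\tau)\,\dd\tau$, which satisfies $\|v(t)-n(t)\|_1\le\omega(\varepsilon)$ for $t\le T$. Fix $t\le T$ and $Y\ge0$, and put $G=p_h(\cdot,Y)v(t)$. By the definition of $H_Y$, we have $v(t+k)-H_Yv(t)=k(A_1+A_2)$ with
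\[
A_1=\frac{v(t+k)-v(t)}k-\frac{v(t+h)-v(t)}h,\qquad
A_2=\frac{v(t+h)-S_hv(t)}h+G-\frac{\chi_{\{s<h\}}}h\int G .
\]
Both quotients in $A_1$ are means of $v'=(n(\cdot+\varepsilon)-n)/\varepsilon$ over subintervals of $[t,t+h]$. Hence $\|A_1\|_1\le2\omega(h)/\varepsilon$.

By \eqref{restart} with $r=h$, the term $A_2$ is the mean over $\tau\in[t,t+\varepsilon]$ of
\[
\frac{\chi_{\{s<h\}}}h\Big(N(\tau+h-s)-\int G\Big)-\frac1h\int_0^h\big(S_{h-\xi}F(\tau+\xi)-G\big)\,\dd\xi .
\]
Since $N(\tau+\xi)=\int S_{h-\xi}F(\tau+\xi)$, each of these two terms has norm at most
\[
\sup_{0\le\xi\le h}\|S_{h-\xi}F(\tau+\xi)-G\|_1 .
\]
Now $S_{h-\xi}F(\tau+\xi)$ is the product of $p\big((s-h+\xi)_+,X(\tau+\xi)\big)$ and $S_{h-\xi}n(\tau+\xi)$. As $p$ is Lipschitz, the first factor differs from $p_h(s,Y)$ by at most $C(\omega(\varepsilon)+|Y-X(t)|)$. By \eqref{shift}, the second is within $2KMh$ of $n(\tau+h)$ in $L^1$, and hence within $C\omega(\varepsilon)$ of $v(t)$. Thus $\|A_2\|_1\le C(\omega(\varepsilon)+|Y-X(t)|)$.

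Taking $t=t^m$ and $Y=X^m$, and using \eqref{markov}, we obtain
\[
\|u^{m+1}-v(t^{m+1})\|_1\le\|u^m-v(t^m)\|_1+Ck\big(\rho+|X^m-X(t^m)|\big).
\]
Summation over $m$ proves the lemma.
\end{proof}

Let $n_{k,h}\in\cC([0,T],\cP)$ be the function that equals $u^m$ at $t^m$ and is affine in time between these points.

\begin{theorem}[Convergence of the numerical scheme]\label{thm:conv}
Under the hypotheses of Theorem \ref{thm:main}, let $(n,N)$ be the solution of \eqref{ITM}. Then Algorithm \ref{alg:ITM} satisfies
\[
\sup_{t\in[0,T]}\|n_{k,h}(t)-n(t)\|_1+\max_{t^m\le T}|N^m-N(t^m)|\longrightarrow0
\]
as $h\to0$ under condition \eqref{CFL}. If in addition $n^0\in BV(\R^+)$, this error is at most $C\sqrt h$.
\end{theorem}

\begin{proof}
Let $e_m=\|u^m-n(t^m)\|_1$. By \eqref{fluxerror} and Lemma \ref{lem:Q}, $|N^m-N(t^m)|\le C(h+e_m)$. Lemma \ref{lem:error} with $X=N$ and $X^m=N^m$ then gives $e_m\le C\rho+Ck\sum_{l<m}e_l$, so $e_m\le C\rho$ by the discrete Gronwall lemma. Interpolation in time adds at most $\omega(k)\le\rho$. The total error is therefore at most $C(\omega(\varepsilon)+\omega(h)/\varepsilon)$. Since $\omega(\delta)\to0$ as $\delta\to0$, convergence follows by letting $h\to0$ and then $\varepsilon\to0$.

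If $n^0\in BV(\R^+)$, then $\|S_rn^0-n^0\|_1\le Cr$. By \eqref{restart}, $n(\cdot+r)$ is the solution with initial density $n(r)$. So \eqref{stability} and \eqref{shift} give, for $t\le T+2$,
\[
\|n(t+r)-n(t)\|_1\le e^{\theta Lt}\|n(r)-n^0\|_1\le Cr .
\]
By Lemma \ref{lem:Q}, a bound of the same form holds for $N$. Hence $\omega(\delta)\le C\delta$, and we choose $\varepsilon=\sqrt h$.
\end{proof}

\section{Distributed Delay Model (DDM)}\label{sec:DDM}

\subsection{Well-posedness of DDM}

Solutions of \eqref{DDM} are understood as in Section \ref{sec:ITM}, with $N$ and $X\ge0$ continuous. No condition on $\gamma$ is imposed in this section.

\begin{theorem}\label{thm:delay}
Let $p\in W^{1,\infty}(\R^+\times\R^+)$ and $n^0,\alpha\in L^1(\R^+)$ be nonnegative. Then \eqref{DDM} has exactly one solution $n\in\cC([0,\infty),L^1(\R^+))$, $N,X\in\cC[0,\infty)$, and $n(t)\in\cP$ for all $t\ge0$.
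\end{theorem}

\begin{proof}
Step 2 of the proof of Theorem \ref{thm:main} applies unchanged. So, for every solution, $(n,X)$ belongs to the space $E'=\cC\big(\R^+,\cP\times[0,KM\|\alpha\|_1]\big)$. For $f\in\cP$ and $Y\ge0$, put
\[
R(f,Y)=\int p(\cdot,Y)f\in[0,KM],\qquad Q(f,Y)=\big(K-p(\cdot,Y)\big)f+R(f,Y)\delta_0 .
\]
Both maps are Lipschitz, because $p$ is bounded and Lipschitz, and $Q(f,Y)$ is nonnegative with mass $KM$. Send $(n,X)\in E'$ to the pair formed by the function \eqref{duhamel}, with $c=K$, $f=n^0$ and $q=Q(n,X)$, and the continuous function $t\mapsto\int_0^t\alpha(t-\tau)R(n(\tau),X(\tau))\,\dd\tau$. As in Step 1, this map preserves $E'$ and its fixed points are the solutions. For the complete distance $\sup_{t\ge0}e^{-\mu t}\big(\|n(t)-\tilde n(t)\|_1+|X(t)-\tilde X(t)|\big)$, its Lipschitz constant is at most
\[
C\Big(\frac1\mu+\int_0^\infty e^{-\mu t}\alpha(t)\,\dd t\Big),
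\]
with $C$ depending only on $p$ and $M$. This is less than $1$ for large $\mu$.
\end{proof}

\subsection{Numerical scheme for DDM}

Assume now that $\alpha$ is also continuous. We discretize the delay by the trapezoidal rule, which is the rule named in \cite{STV}. The formula displayed there gives the weight $\Delta t/2$ to the interior nodes as well. We read this as a misprint, and our result concerns the usual weights.

\begin{Alg}\label{alg:DDM}
Take $u^0$ as in Algorithm \ref{alg:ITM}. For $m=0,1,\dots$, solve
\[
N^m=\int p_h(\cdot,X^m)u^m,\qquad X^m=\frac k2\sum_{l=0}^{m-1}\big(\alpha(t^m-t^l)N^l+\alpha(t^m-t^{l+1})N^{l+1}\big),
\]
and set $u^{m+1}=H_{X^m}u^m$.
\end{Alg}

If \eqref{CFL} holds and $k\,\alpha(0)M\|\partial_Np\|_\infty<2$, then each $X^m$ is the fixed point of a contraction of $\R^+$, so the algorithm is well defined.

\begin{theorem}[Convergence of the numerical scheme]
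Under the hypotheses of Theorem \ref{thm:delay}, and with $\alpha$ continuous, Algorithm \ref{alg:DDM} satisfies
\[
\sup_{t\in[0,T]}\|n_{k,h}(t)-n(t)\|_1+\max_{t^m\le T}\big(|N^m-N(t^m)|+|X^m-X(t^m)|\big)\longrightarrow0
\]
as $h\to0$ under condition \eqref{CFL}.
\end{theorem}

\begin{proof}
Let $z_m=\|u^m-n(t^m)\|_1+|X^m-X(t^m)|$, so that $|N^m-N(t^m)|\le C(h+z_m)$. The function $\alpha(t-\tau)N(\tau)$ is uniformly continuous on $0\le\tau\le t\le T$. Hence the trapezoidal rule applied to it gives every $X(t^m)$ up to an error $\eta_k$, where $\eta_k\to0$ as $k\to0$. It follows that
\[
|X^m-X(t^m)|\le\eta_k+Ch+Ck\sum_{l\le m}z_l .
\]
Adding the estimate of Lemma \ref{lem:error}, we get $z_m\le C(\rho+\eta_k)+Ck\sum_{l\le m}z_l$. For small $k$ the term $l=m$ is absorbed on the left, and the discrete Gronwall lemma gives $z_m\le C(\rho+\eta_k)$. Interpolation again adds at most $\rho$. We conclude by letting $h\to0$ and then $\varepsilon\to0$.
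\end{proof}

\section*{Conclusion and perspectives}

Under the condition $\gamma\|n^0\|_1<1$, the instantaneous transmission model is a damped transport equation whose source is nonnegative, has constant mass and is Lipschitz on $\cP$. The well-posedness theorem of \cite{STV} follows from this in one step, with constants that do not depend on the strength of the inhibition. For the convergence of the upwind scheme, continuity of the solution in time is the only regularity needed.

We have not treated \eqref{ITM} when $\gamma\|n^0\|_1\ge1$. In that regime the flux equation may have several roots, and \cite{STV} discusses the local continuation of a branch under an invertibility condition. Our numerical estimates also use the Lipschitz continuity of $p$ in both variables. It would be natural to extend them to such branches and to the discontinuous coefficients of Remark \ref{rem:rough}.

\end{document}
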